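# THE LENGTH OF THE EDGEWORTH EXPANSION FOR U-STATISTICS WITH SMOOTH SUMMANDS

Claude

*Autonomous unpublished manuscript*

A bounded kernel of degree 2 is constructed for which the Edgeworth expansion cannot be continued beyond its second term, although the U-statistic, its summands and its linear part all have densities and the quadratic part has infinite rank. More generally, assume moments of all orders, Cramér's condition for the linear part and sufficiently many nonzero eigenvalues. A $d$-dimensional Cramér condition on the sections of the kernel then guarantees $d+1$ terms, and in general no more. With infinitely many nonzero eigenvalues the remainder is $o(N^{-1-d/2+\varepsilon})$ for every $\varepsilon>0$, and it need not be $o(N^{-1-d/2})$.

*AMS subject classifications.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Edgeworth expansion, U-statistics, Cramér's condition, lower bounds.

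## 1. Introduction.

Consider independent observations $X,X_1,X_2,\dots$ with common distribution $P$ on a measurable space $\mathcal X$, and a symmetric measurable kernel $h$ with $Eh(X_1,X_2)=0$ and $Eh^2(X_1,X_2)<\infty$. Neither $h$ nor $P$ will depend on the sample size. With

$$g(x)=Eh(x,X),\qquad \psi(x,y)=h(x,y)-g(x)-g(y),\tag{1.1}$$

the corresponding U-statistic is

$$U_N=\sum_{i<j\le N}h(X_i,X_j)=(N-1)\sum_{i\le N}g(X_i)+\Delta_N,\qquad \Delta_N=\sum_{i<j\le N}\psi(X_i,X_j).\tag{1.2}$$

We suppose that $Eg^2(X)>0$, so that the variance $\sigma_N^2$ of $U_N$ has exact order $N^3$. The eigenvalues of $\psi$ are those of its integral operator on $L_2(P)$, counted with multiplicity. A random vector satisfies *Cramér's condition* if the modulus of its characteristic function (c.f.) has upper limit less than 1 at infinity.

Suppose that $h(X_1,X_2)$ has moments of all orders. A joint cumulant of $j$ summands of $U_N$ vanishes unless their index pairs form a connected graph. Hence the $j$th cumulant of $U_N$ is a polynomial in $N$ of degree at most $j+1$. That of $\sigma_N^{-1}U_N$ therefore equals $z^{j-2}\kappa_j(z)$, where $z=N^{-1/2}$ and $\kappa_j$ is analytic near 0. Define polynomials $P_\nu$ by the formal identity

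$$\exp\Big\{\sum_{j\ge3}z^{j-2}\kappa_j(z)\frac{(it)^j}{j!}\Big\}=\sum_{\nu\ge0}z^\nu P_\nu(it).\tag{1.3}$$

The *$s$-term Edgeworth expansion* is the function $F_{N,s}$ with $F_{N,s}(-\infty)=0$ and Fourier–Stieltjes transform $\hat F_{N,s}(t)=e^{-t^2/2}\sum_{\nu\le s}N^{-\nu/2}P_\nu(it)$. We call it *valid* if

$$R_{N,s}=\sup_x|P(\sigma_N^{-1}U_N\le x)-F_{N,s}(x)|\tag{1.4}$$

is $o(N^{-s/2})$.

For sums of independent, identically distributed variables with all moments, Cramér's condition makes every one of these expansions valid. Bhattacharya and Ghosh (1978) extended this to smooth functions of vector means, and Götze (1979) obtained expansions for bivariate von Mises functionals under smoothness conditions.

For U-statistics, Callaert, Janssen and Veraverbeke (1980) obtained two terms under a hypothesis on a conditional c.f. Bickel, Götze and van Zwet (1986) proved that two terms are valid if $g(X)$ satisfies Cramér's condition, $Eg^4(X)<\infty$, $E|\psi(X_1,X_2)|^r<\infty$ for some $r>2$, and $\psi$ has $k$ nonzero eigenvalues with $(r-2)(k-4)>8$. An example in Bentkus, Götze and van Zwet (1997), with a kernel that varies with $N$, shows that some structural condition on $\psi$ is needed for a uniform result. Bloznelis and Götze (2022) replaced the eigenvalue assumption by the requirement that $\psi$ is not of the form $b(x)g(y)+g(x)b(y)$. Assuming a moment of order greater than four, they obtained a remainder $O(N^{-1-\nu})$ with $0<\nu\le1/600$.

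Bickel, Götze and van Zwet stress that their result needs no smoothness of the distribution of $h(X_1,X_2)$. Their explanation is that a lattice U-statistic usually has jumps of order $N^{-3/2}$ only. The same jumps exclude a third term. It is natural to expect that, if there are many eigenvalues, smoothness of the summands removes this last obstacle and the expansion continues indefinitely, as it does for sums.

We shall show that this is false, and determine how many terms a given amount of smoothness provides. For $y=(y_0,\dots,y_d)\in\mathcal X^{d+1}$ put

$$H_y(x)=\big(h(x,y_1)-h(x,y_0),\dots,h(x,y_d)-h(x,y_0)\big),\tag{1.5}$$

and consider the following assumption.

$(C_d)$ *For all $y$ in a set of positive $P^{d+1}$-measure, $H_y(X)$ satisfies Cramér's condition in $\mathbb R^d$.*

We begin with the lower bounds.

**THEOREM 1.1.** *For every integer $d\ge1$ there exist $P$ and a bounded kernel $h$ with the following properties.*

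(i) *$g(X)$ is uniform on $[-1,1]$ and $\psi$ has infinitely many nonzero eigenvalues.*

(ii) *$U_N$ has a density for every $N\ge2$. Also $H_y(X)$ has a density for almost all $y$, so that $(C_d)$ holds.*

(iii) *For every $m\ge2$, the joint c.f. of the summands $h(X_i,X_j)$, $i<j\le m$, vanishes at infinity. For $m\le d+1$ these summands have a joint density.*

*Nevertheless, for every $s$,*

$$\limsup_{N\to\infty}N^{1+d/2}R_{N,s}>0.\tag{1.6}$$

For $d=1$ this kernel meets the assumptions of Bickel, Götze and van Zwet for all $r$ and $k$. Its distribution functions have no jumps, and any finite collection of summands satisfies Cramér's condition jointly. Still, not one term can be added to their expansion. For $d\ge2$ the lower bound can be made to hold for all large sample sizes.

**THEOREM 1.2.** *For every integer $d\ge2$ there exist $P$ and a bounded kernel $h$ such that $g(X)$ and all $U_N$ have densities, $\psi$ has infinitely many nonzero eigenvalues, $(C_d)$ holds, and for every $s$,*

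$$\liminf_{N\to\infty}N^{1+d/2}R_{N,s}>0.\tag{1.7}$$

The exponent $1+d/2$ is the correct one.

**THEOREM 1.3.** *Let $d\ge1$, $0<\varepsilon\le\frac12$ and*

$$k\varepsilon>4(d+1)(d+2).\tag{1.8}$$

*Suppose that $h(X_1,X_2)$ has moments of all orders, $g(X)$ satisfies Cramér's condition, $\psi$ has at least $k$ nonzero eigenvalues and $(C_d)$ holds. Then*

$$R_{N,d+1}=o(N^{-1-d/2+\varepsilon}).\tag{1.9}$$

*In particular, the expansion with $d+1$ terms is valid.*

By Theorem 1.1 the expansion with $d+2$ terms may fail under the same assumptions, however large $k$ is. Thus each dimension in $(C_d)$ is worth exactly one term.

If $\psi$ has rank less than $d$, then $H_y(X)$ lies in a hyperplane for almost all $y$. So $(C_d)$ forces at least $d$ nonzero eigenvalues, and Theorem 1.3 yields

**COROLLARY 1.1.** *If $h(X_1,X_2)$ has moments of all orders, $g(X)$ satisfies Cramér's condition and $(C_d)$ holds for every $d$, then $R_{N,s}=O(N^{-(s+1)/2})$ for every $s$.*

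We do not claim that (1.8) or the moment assumption is minimal, and we leave open whether $O(N^{-1-d/2})$ is possible in (1.9).

In our examples $U_N$ is, apart from a constant and a negligible error, congruent modulo 1 to $\frac12|S_N|^2$. Here $S_N$ is a $d$-dimensional sum whose first coordinate is $\sum g(X_i)$. The effect of this may be described informally as follows. With probability of order $N^{-d/2}$, the sum $S_N$ is near the stationary point 0. The linear part is then small, and $U_N$ is spread over only $O(N)$ unit intervals. Each of these receives an unevenly distributed mass of order $N^{-1-d/2}$. The use of the stationary point of a squared sum, added to a lattice variable, comes from the example in Bentkus, Götze and van Zwet (1997).

Section 2 treats the c.f. for small and moderate arguments, and Section 3 contains the proofs of Theorems 1.1 and 1.2. Large arguments are the subject of Section 4, where Theorem 1.3 is proved. Section 5 gives a criterion for $(C_d)$, and Section 6 a simple statistic with exactly four valid terms. Two auxiliary inequalities are proved in the Appendix.

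## 2. The c.f. for small and moderate arguments.

Write $e(x)=\exp\{2\pi ix\}$ and $\phi_N(\theta)=Ee(\theta U_N)$. For a vector $x$, let $|x|$ be its Euclidean norm, $|x|_\infty$ its maximum norm, and $\|x\|$ its distance to the integer lattice in the maximum norm. Positive constants $c,C$ may depend on $h$, $P$ and fixed parameters, but not on $N$ or on the argument of a c.f. The letter $K$ denotes an arbitrarily large fixed exponent. In this section $h(X_1,X_2)$ has moments of all orders.

Any c.f. $f$ satisfies $1-|f(2t)|^2\le4(1-|f(t)|^2)$. Hence Cramér's condition for a vector $Z$ implies

$$1-|Ee(t\cdot Z)|^2\ge c\min(|t|^2,1)\quad\text{for all }t.\tag{2.1}$$

**LEMMA 2.1.** *For every $s$,*

$$\int_{|t|\le N^{1/10}}\big|E\exp\{it\sigma_N^{-1}U_N\}-\hat F_{N,s}(t)\big|\frac{dt}{|t|}=O(N^{-(s+1)/2}).$$

PROOF. Let $U_N'$ be formed with the kernel $h1_{\{|h|\le N^{1/10}\}}$. Every fixed absolute moment of $U_N-U_N'$ is $O(N^{-K})$. Thus passing from $\sigma_N^{-1}U_N$ to $\sigma_N^{-1}U_N'$ changes the c.f. by $O(|t|N^{-K})$ and each fixed cumulant by $O(N^{-K})$.

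Féray, Méliot and Nikeghbali (2016, Chapter 9) prove the following bound. If $n$ random variables are bounded by $A$ and have a dependency graph of maximal degree $D$, then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}n(D+1)^{j-1}A^j$ in absolute value. Here $n\le N^2$ and $D+1\le2N$, so the $j$th cumulant of $\sigma_N^{-1}U_N'$ is bounded by $j!\,N(CN^{-2/5})^j$.

For $|t|\le N^{1/10}$ and large $N$ the cumulant series therefore converges. Its tail beyond a sufficiently large fixed $J\ge s+2$ is $O(|t|N^{-K})$. It follows that

$$E\exp\{it\sigma_N^{-1}U_N\}=\exp\{-t^2/2+Q(N^{-1/2},t)\}+O(|t|N^{-K}),$$

where $Q(z,t)=\sum_{j=3}^Jz^{j-2}\kappa_j(z)(it)^j/j!$. On the complex disc $|z|\le c(1+|t|)^{-3}$ we have $|e^{Q(z,t)}-1|\le C\min(|t|,1)$. For large $N$, the number $N^{-1/2}$ is less than half the radius of this disc. By Cauchy's estimates, terminating the power series of $e^Q$ at $z^s$ produces an error of at most $C|t|\{N^{-1/2}(1+|t|)^3\}^{s+1}$. Multiply by $e^{-t^2/2}/|t|$ and integrate. □

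The next lemma serves for both the lower and the upper bound. It refines the argument of Bickel, Götze and van Zwet [1986, (2.16)–(2.22)].

**LEMMA 2.2.** *Let $f$ be real and measurable, and put $\Lambda=N(1-|Ee(f(X))|^2)$. If $N|\theta|\le(1+\Lambda)^{1/8}$, then*

$$\Big|Ee\Big(\sum_{i\le N}f(X_i)+\theta\Delta_N\Big)\Big|\le C(1+\Lambda)^{-K},\tag{2.2}$$

*where $C$ depends only on $K$ and the moments of $\psi$.*

PROOF. We may assume $\Lambda\ge1$. Put $m=\lceil N\Lambda^{-1/2}\rceil$ and $\Delta'=\sum_{i\le m}\sum_{i<j\le N}\psi(X_i,X_j)$. Two applications of the martingale moment inequality of Dharmadhikari, Fabian and Jogdeo (1968) give $E|\Delta'|^r\le C(mN)^{r/2}$ for every integer $r\ge2$. Hence $E|\theta\Delta'|^r\le C\Lambda^{-r/8}$. At a cost of $C\Lambda^{-r/8}$ we may therefore replace $e(\theta\Delta')$ by its Taylor polynomial $Q$ of degree $r-1$, and $E|Q|^2\le C$.

Condition on $X_{m+1},\dots,X_N$. Then $\Delta_N-\Delta'$ is constant, and $Q$ is a sum of functions of at most $2r$ of the variables $X_1,\dots,X_m$. With $\mu=Ee(f(X))$, write

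$$\prod_{i\le m}e(f(X_i))=\sum_{I\subset\{1,\dots,m\}}\mu^{m-|I|}\prod_{i\in I}\{e(f(X_i))-\mu\}.$$

These terms are orthogonal, with squared norms $p^{|I|}(1-p)^{m-|I|}$, where $p=\Lambda/N$. Those with $|I|>2r$ integrate to zero against $Q$. The sum of the others has squared norm at most

$$4^r\sum_I(p/2)^{|I|}(1-p)^{m-|I|}=4^r(1-p/2)^m\le4^r\exp\{-\tfrac12\Lambda^{1/2}\}.$$

The Cauchy–Schwarz inequality and the choice $r\ge8K$ give (2.2). □

**LEMMA 2.3.** *If $g(X)$ satisfies Cramér's condition, $d\ge1$ and $0<\delta<\frac18$, then*

$$R_{N,d+1}\le C\int_{N^{-1+\delta}}^{N^d}|\phi_N(\theta)|\frac{d\theta}{\theta}+O(N^{-1-d/2}).\tag{2.3}$$

PROOF. Use Esseen's smoothing inequality [Feller (1971), page 538] with $t=2\pi\sigma_N\theta$ and cut-off $|\theta|\le N^d$. The smoothing error is $O(N^{-d-3/2})$. Lemma 2.1 covers $|t|\le N^{1/10}$, and the contribution of $\hat F_{N,d+1}$ outside this range is $O(N^{-K})$.

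For $|t|>N^{1/10}$ and $|\theta|\le N^{-1+\delta}$, apply Lemma 2.2 with $f=\theta(N-1)g$. By (2.1), $\Lambda\ge c\min(t^2,N)\ge cN^{1/5}$. The hypothesis of that lemma is trivial if $N|\theta|\le1$. Otherwise $\Lambda\ge cN$, and it holds for large $N$ because $\delta<\frac18$. So $\phi_N(\theta)=O(N^{-K})$ in this range. □

## 3. The counterexamples.

All our lower bounds follow from

**LEMMA 3.1.** *Let $h$ be bounded. Let $\omega=(\omega_1,\dots,\omega_d):\mathcal X\to\mathbb R^d$ be bounded and measurable. Suppose that $\omega(X)$ has mean zero and satisfies Cramér's condition, and that $g=c_0\omega_1$. Put $S_N=\sum_{i\le N}\omega(X_i)$. Assume that for $N$ in an infinite set $\mathcal I$ there are constants $c_N$ with*

$$\|U_N-\tfrac12|S_N|^2-c_N\|\le CN^{-d}\quad\text{almost surely}.\tag{3.1}$$

*Then $\liminf_{N\in\mathcal I}N^{1+d/2}R_{N,s}>0$ for every $s$.*

PROOF. It suffices to show that every subsequence of $\mathcal I$ has a further subsequence with a positive lower limit. The vectors $(N^{-1/2}S_N,N^{-1}\Delta_N)$ have bounded second moments. We may thus assume that

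$$\chi_N(\eta,v)=Ee(N^{-1/2}\eta\cdot S_N+vN^{-1}\Delta_N)$$

converges pointwise to a continuous function $\chi(\eta,v)$. The function $\chi(\cdot,0)$ is the transform of a centered nonsingular normal law. Lemma 2.2 and (2.1) give

$$|\chi_N(\eta,v)|\le C\{1+\min(|\eta|^2,N)\}^{-K},\qquad\eta\in\mathbb R^d,\ |v|\le1.\tag{3.2}$$

In particular $|\chi(\eta,v)|\le C(1+|\eta|^2)^{-K}$ for $|v|\le1$.

Put $z=N^{-d-2}-i$. Since $|S_N|\le CN$, (3.1) implies

$$e(U_N-c_N)=\exp\{-\pi z|S_N|^2\}+O(N^{-d}),$$

and since $\operatorname{Re}z>0$,

$$\exp\{-\pi z|S_N|^2\}=z^{-d/2}\int\exp\{-\pi|\xi|^2/z\}\,e(\xi\cdot S_N)\,d\xi.$$

Moreover $vU_N/N=v_N\cdot S_N+v\Delta_N/N$, where $v_N=(c_0v(1-N^{-1}),0,\dots,0)$. The substitution $\xi+v_N=N^{-1/2}\eta$ shows that, uniformly for $|v|\le1$,

$$e(-c_N)N^{d/2}\phi_N\Big(1+\frac vN\Big)=z^{-d/2}\int\exp\{-\pi|N^{-1/2}\eta-v_N|^2/z\}\,\chi_N(\eta,v)\,d\eta+O(N^{-d/2}).\tag{3.3}$$

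The exponential in (3.3) has modulus at most 1, and the integral of its modulus is $O(N^{d(d+3)/2})$. By (3.2), the region $|\eta|>N^{1/2}$ is negligible and dominated convergence applies on its complement. Hence (3.3) converges boundedly on $[-1,1]$ to

$$J(v)=e(d/8-c_0^2v^2/2)\int\chi(\eta,v)\,d\eta.$$

The function $J$ is continuous and $J(0)\ne0$. Choose an infinitely differentiable $\zeta$, supported in $[-1,1]$, with $\int\zeta J\ne0$, and define

$$f_N(x)=e(x)\int\zeta(v)e(vx/N)\,dv.$$

This function vanishes at infinity and $\int|f_N'|\le CN$. For large $N$ in our subsequence,

$$|Ef_N(U_N)|=\Big|\int\zeta(v)\phi_N(1+v/N)\,dv\Big|\ge cN^{-d/2}.$$

On the other hand,

$$\int f_N(\sigma_Nx)\,dF_{N,s}(x)=\int\zeta(v)\hat F_{N,s}\big(2\pi\sigma_N(1+v/N)\big)\,dv=O(N^{-K}).$$

Integration by parts bounds the difference between $Ef_N(U_N)$ and this integral by $R_{N,s}\int|f_N'|$. Therefore $R_{N,s}\ge cN^{-1-d/2}$. □

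We now describe the kernels. An observation is a pair $x=(\omega,u)$. Here $\omega\in\mathbb R^d$ is bounded and has mean zero, while $u$ is uniform on $[0,1)$ and independent of $\omega$. Let $a=a(\omega)$ be bounded and measurable, and put $b=\omega_1-a$. Primes refer to a second observation, and in (3.4) and (3.5) braces denote the fractional part. Define

$$h(x,x')=\big\lfloor b+b'+\{u+u'\}\big\rfloor+a+a'+\omega\cdot\omega'.\tag{3.4}$$

Averaging the first term over $u'$ gives $b+b'$. Hence $Eh(X_1,X_2)=0$, $g(x)=\omega_1$, and

$$\psi(x,x')=\{u+u'\}-\{u+u'+b+b'\}+\omega\cdot\omega'.\tag{3.5}$$

For every integer $m\ne0$ we find

$$\int\psi(x,x')e(-mu')\,dP(x')=\frac{i}{2\pi m}\,e(mu)\big[1-e(mb)Ee(mb')\big].\tag{3.6}$$

These functions of $x$ are mutually orthogonal. If $b$ has a density, none of them vanishes, and $\psi$ then has infinitely many nonzero eigenvalues. Finally,

$$U_N\equiv\tfrac12|S_N|^2+\sum_{i\le N}\Big[(N-1)a(\omega(X_i))-\tfrac12|\omega(X_i)|^2\Big]\pmod1.\tag{3.7}$$

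We shall repeatedly use the fact that a random vector with a density still has one after a countably valued vector, possibly dependent on it, has been added.

PROOF OF THEOREM 1.2. Take $\omega$ uniform on the unit sphere of $\mathbb R^d$ and $a=0$. As $d\ge2$, every nonzero linear form in $\omega$ has a density. This applies to $g=b=\omega_1$, so $\psi$ has infinite rank. Given $X_2,\dots,X_N$, the statistic $U_N$ is the sum of an integer, a constant and $\omega(X_1)\cdot\sum_{j\ge2}\omega(X_j)$. The last sum is almost surely nonzero, so $U_N$ has a density.

Next,

$$H_y(X)=M_y\,\omega(X)+I_y(X),\tag{3.8}$$

where $I_y$ takes finitely many values and $M_y$ has rows $\omega(y_j)-\omega(y_0)$. This matrix is invertible for almost all $y$. The Fourier transform of the law of $\omega$ vanishes at infinity. So does that of any finite measure absolutely continuous with respect to this law, since its density can be approximated in $L_1$ by trigonometric polynomials. Splitting according to the value of $I_y$, we see that the c.f. of $H_y(X)$ vanishes at infinity. Thus $(C_d)$ holds.

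By (3.7), condition (3.1) is satisfied for every $N$ with $c_N=-N/2$. Lemma 3.1 gives (1.7). □

If $\omega$ is to have a density, $|\omega|$ cannot be constant. We then use $a$ to cancel the sum in (3.7) for infinitely many $N$.

PROOF OF THEOREM 1.1. Take $\omega$ uniform on $[-1,1]^d$. Put $n_j=2^{(d+2)^j}$, $m_j=n_{j+1}/n_j=n_j^{d+1}$, and

$$\tilde a(r)=\sum_{j\ge1}\frac{\lfloor m_jr\rfloor}{n_{j+1}},\qquad a(\omega)=\tilde a(\tfrac12|\omega|^2).\tag{3.9}$$

In the series for $n_j\tilde a(r)$, the terms before the $j$th are integers. The $j$th differs from $r$ by at most $1/m_j$, and the later ones add up to at most $2r/m_j$. Hence $\|n_ja(\omega)-\frac12|\omega|^2\|\le Cn_j^{-d-1}$. By (3.7), condition (3.1) holds for $N=n_j+1$ with $c_N=0$, and (1.6) follows from Lemma 3.1.

It remains to check (i)–(iii). Fubini's theorem on differentiating series of monotone functions gives $\tilde a'=0$ almost everywhere. Thus $a$ is differentiable almost everywhere, with gradient zero. We claim that

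$$M\omega+a(\omega)v\ \text{ has a density in }\mathbb R^m\tag{3.10}$$

for every $m\times d$ matrix $M$ of rank $m$ and every $v\in\mathbb R^m$. By adding rows we may take $m=d$. The map $F$ in (3.10) then has the invertible derivative $M$ almost everywhere. The set where this happens is a countable union of sets on which $|F(\omega)-F(\omega')|\ge c|\omega-\omega'|$. So inverse images of null sets are null, which proves the claim.

By (3.10), $b$ has a density, and (i) follows from (3.6). Conditionally on $X_2,\dots,X_N$, the statistic $U_N$ is almost surely of the form (3.10) plus a countably valued variable. Formula (3.8) remains true because $a(\omega(X))$ cancels. This proves (ii). In the same way, for $j\le d+1$ the vector $(h(X_i,X_j))_{i<j}$ has a conditional density given $X_1,\dots,X_{j-1}$. Induction on $j$ gives the joint density in (iii).

Finally consider $Ee(\sum_{i<j\le m}t_{ij}h(X_i,X_j))$. By symmetry we may suppose that $t=t_{12}$ is the largest coefficient in absolute value. Given $X_3,\dots,X_m$, the integrand is $f_1(X_1)f_2(X_2)e(th(X_1,X_2))$ with $|f_1|=|f_2|=1$. By the Cauchy–Schwarz inequality, the squared modulus of its expectation is at most

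$$\iint\big|Ee\big(t[h(X,y_1)-h(X,y_0)]\big)\big|\,dP(y_0)\,dP(y_1).$$

By (ii), the Riemann–Lebesgue lemma and dominated convergence, this tends to zero as $|t|\to\infty$. □

## 4. The c.f. for large arguments.

To bound the integral in (2.3) we establish two facts, both up to small powers of $N$. Away from the origin $|\phi_N|$ is at most $N^{-d/2}$, and it is negligible outside well separated intervals of length $N^{-1}$.

The symmetrization in (4.3) is due to Götze (1979); see also Bickel, Götze and van Zwet [1986, (3.4)]. Multiplicative inequalities for c.f.'s, the passage to lattice variables and bounds like Lemma 4.3 occur in Bentkus and Götze (1999). Our proof of (4.4) is related to the positive correlation argument of Lovett (2019). Lemma A.1 rests on the geometry of numbers, which Götze and Zaitsev (2014) used in the central limit theorem for quadratic forms. The main new step is Lemma 4.4.

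A *contrast* is a finite formal sum $\alpha=\sum a_i[x_i]$ of points of $\mathcal X$, with integer coefficients adding up to zero. Extend $h$ bilinearly to formal sums. Let $D=[X]-[Y]$, where $Y$ is an independent copy of $X$. For a fixed contrast $\gamma$, define

$$q_\theta(\gamma)=E\{1-\cos2\pi\theta h(D,\gamma)\}=1-|Ee(\theta h([X],\gamma))|^2.\tag{4.1}$$

For real $n>0$, let $W_n$ be the sum of a Poisson number, with mean $n$, of independent copies of $D$. Then $Ee(\theta h(W_n,\gamma))=\exp\{-nq_\theta(\gamma)\}$. With primes denoting independent copies, put

$$B_n(\theta)=Ee(\theta h(W_n,W_n'))=E\exp\{-nq_\theta(W_n)\}.\tag{4.2}$$

**LEMMA 4.1.** *For all real $\theta,\theta'$,*

$$|\phi_N(\theta)|^2\le B_n(\theta)\quad\text{if }n=\lfloor N/3\rfloor\ge1,\tag{4.3}$$

$$B_n(\theta)B_n(\theta')\le B_{n/2}(\theta-\theta')\quad\text{for all }n>0.\tag{4.4}$$

PROOF. Obtain $U_N'$ from $U_N$ by replacing $X_1,\dots,X_n$ with independent copies $Y_1,\dots,Y_n$. Put $V=\sum_{j\le n}([X_j]-[Y_j])$. The Cauchy–Schwarz inequality gives $|\phi_N(\theta)|^2\le Ee(\theta(U_N-U_N'))$. The only part of $U_N-U_N'$ that involves $X_{n+1},\dots,X_N$ is $\sum_{i>n}h([X_i],V)$. Integrating these variables first and using $N-n\ge2n$, we get

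$$|\phi_N(\theta)|^2\le E(1-q_\theta(V))^n\le E\exp\{-nq_\theta(V)\}=Ee(\theta h(W_n,V))=E(1-q_\theta(W_n))^n\le B_n(\theta).$$

For (4.4), use the inequality $1-\cos(x\pm y)\le2(1-\cos x)+2(1-\cos y)$ in the first and last steps of

$$\begin{aligned}B_{n/2}(\theta-\theta')&\ge E\exp\{-nq_\theta(W_{n/2})-nq_{\theta'}(W_{n/2})\}\\&=Ee\big(\theta h(W_{n/2},W_n')+\theta'h(W_{n/2},W_n'')\big)\\&=E\exp\Big\{-\frac n2E_D\big[1-\cos2\pi\big(\theta h(D,W_n')+\theta'h(D,W_n'')\big)\big]\Big\}\\&\ge E\exp\{-nq_\theta(W_n')-nq_{\theta'}(W_n'')\}.\end{aligned}$$

The last expression equals $B_n(\theta)B_n(\theta')$. □

Say that a random contrast $\alpha$ has *weight at most $w$* if

$$E\{1-\cos2\pi\theta h(\alpha,\gamma)\}\le wq_\theta(\gamma)$$

for every $\theta$ and every fixed contrast $\gamma$. A sum of $w$ independent copies of $D$ has weight at most $w$, because $1-(1-q)^w\le wq$. Conditioning on an event of probability $p$ multiplies the weight by at most $1/p$.

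Call a real $M\times M$ matrix $A$ *$(L,T)$-free* if

$$\|Av\|\ge L/T\quad\text{and}\quad\|A^{\mathsf T}v\|\ge L/T\qquad\text{for all }v\in\mathbb Z^M\text{ with }0<|v|_\infty<L.\tag{4.5}$$

**LEMMA 4.2.** *Let $\alpha=(\alpha_1,\dots,\alpha_M)$ and $\beta=(\beta_1,\dots,\beta_M)$ be two independent families of contrasts of weight at most $w$. Dependence within a family is allowed. Suppose that $0<\eta\le1$, $T=\eta n/(2Mw)>1$ and $0<L\le T^{1/2}$. If $A=(\theta h(\alpha_i,\beta_j))$ is $(L,T)$-free with probability at least $\eta$, then $B_n(\theta)\le CL^{-M}$, where $C$ depends only on $M$.*

PROOF. Let $\mathcal E$ be the event that $A$ is $(L,T)$-free. The set of $\alpha$ with $P(\mathcal E\mid\alpha)\ge\eta/2$ has probability at least $\eta/2$. Draw $\alpha$ conditionally on this set, and then draw $\beta$ conditionally on $\alpha$ and $\mathcal E$. Write $\tilde E$ for expectation under the resulting law. Each $\alpha_i$ now has weight at most $2w/\eta$, and so does each $\beta_j$ given $\alpha$.

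Independently of all this, let $u,v$ be the integer random vectors of Lemma A.1. By the choice of $T$ and Jensen's inequality, for every fixed $\gamma$,

$$\exp\{-nq_\theta(\gamma)\}\le\tilde E\exp\Big\{-T\sum_i[1-\cos2\pi\theta h(\alpha_i,\gamma)]\Big\}=\tilde Ee\Big(\theta h\Big(\sum_iu_i\alpha_i,\gamma\Big)\Big).$$

Substitute an independent $W_n$ for $\gamma$ and integrate it out. This gives

$$B_n(\theta)\le\tilde E\exp\Big\{-nq_\theta\Big(\sum_iu_i\alpha_i\Big)\Big\}.$$

Now fix $\alpha$ and $u$, and apply the same inequality to $\beta$ with $\gamma=\sum u_i\alpha_i$. We obtain $B_n(\theta)\le\tilde Ee(u\cdot Av)$. Under the new law $A$ is almost surely $(L,T)$-free, so Lemma A.1 completes the proof. □

**LEMMA 4.3.** *If $\psi$ has at least $k$ nonzero eigenvalues, then for $n\ge1$ and $\theta\ne0$,*

$$B_n(\theta)\le C\Big(|\theta|+\frac1{n|\theta|}\Big)^k.\tag{4.6}$$

PROOF. Take $M=k$, let all $\alpha_i,\beta_j$ be independent copies of $D$, and put $G=(h(\alpha_i,\beta_j))$. Let $f_1,\dots,f_k$ be orthonormal eigenfunctions with nonzero eigenvalues $\lambda_1,\dots,\lambda_k$, extended linearly to contrasts. Then $Eh(D,D')f_i(D)f_j(D')$ equals $4\lambda_i$ if $i=j$ and 0 otherwise. Expanding the determinant, we find

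$$E\Big[\det G\prod_if_i(\alpha_i)f_i(\beta_i)\Big]=4^k\lambda_1\cdots\lambda_k\ne0.$$

So $G$ is invertible with positive probability. Hence there are $\eta>0$ and $C_0\ge1$ such that, with probability at least $\eta$, both $|Gv|_\infty$ and $|G^{\mathsf T}v|_\infty$ lie between $|v|_\infty/C_0$ and $C_0|v|_\infty$ for all $v$.

Put $T=\eta n/(2k)$. We may assume $T>1$, since (4.6) is trivial for bounded $n$. Let

$$L=\min\{1/(2C_0|\theta|),\ T|\theta|/C_0\},$$

so that $L\le T^{1/2}$. On the event just described, an integer vector with $0<|v|_\infty<L$ satisfies $L/T\le|\theta Gv|_\infty\le\frac12$, and likewise for $G^{\mathsf T}$. Thus $\theta G$ is $(L,T)$-free, and Lemma 4.2 applies. □

**LEMMA 4.4.** *Assume $(C_d)$, and let $0<\delta<\frac14$ and $n=\lfloor N/3\rfloor$. Then*

$$\sup_{|\theta|\ge N^{-\delta}}B_n(\theta)=O(N^{-d(1-4\delta)}).\tag{4.7}$$

PROOF. There is a set $\mathcal Y\subset\mathcal X^{d+1}$ of positive measure on which $H_y(X)$ satisfies (2.1) with a common constant. Fix $M\ge2d$ with $M/(M+d)\ge1-\delta$, and put $w=\lceil N^{3\delta}\rceil$.

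Draw $y$ from $P^{d+1}$ conditioned on $\mathcal Y$, and set $\alpha_i=[y_i]-[y_0]$ for $i\le d$. Independently, let $\alpha_{d+1},\dots,\alpha_M$ be independent sums of $w$ copies of $D$ each. For large $N$ all these contrasts have weight at most $w$. Let $\beta$ be an independent copy of the family $\alpha$, and put $A=(\theta h(\alpha_i,\beta_j))$.

Let $\gamma$ be an integer combination of $\alpha_1,\dots,\alpha_d$, or of $\beta_1,\dots,\beta_d$, with coefficients not all zero. By (4.1) and the choice of $\mathcal Y$, we have $q_\theta(\gamma)\ge cN^{-2\delta}$. If $V$ is an independent sum of $w$ copies of $D$, then, given $\gamma$,

$$0\le Ee(\theta h(V,\gamma))=(1-q_\theta(\gamma))^w\le\tau,\qquad\text{where }\tau=\exp\{-cN^\delta\}.\tag{4.8}$$

We claim that for every nonzero $v\in\mathbb Z^M$ and every $\rho>0$,

$$P(\|A^{\mathsf T}v\|<\rho)\le C(\rho^d+\tau).\tag{4.9}$$

Suppose first that $v_i\ne0$ for some $i>d$. Condition on everything except $\alpha_i$, and let $Z$ consist of the first $d$ coordinates of $A^{\mathsf T}v$. For nonzero $\ell\in\mathbb Z^d$, apply (4.8) with $V=\alpha_i$ and $\gamma=v_i\sum_{j\le d}\ell_j\beta_j$. This gives $|Ee(\ell\cdot Z)|\le\tau$.

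Otherwise $v$ is supported on the first $d$ indices. Condition on $\alpha$, and let $Z$ consist of coordinates $d+1,\dots,2d$ of $A^{\mathsf T}v$. These are conditionally independent. If $\ell_j\ne0$, then (4.8) with $V=\beta_{d+j}$ and $\gamma=\ell_j\sum_{i\le d}v_i\alpha_i$ again gives $|Ee(\ell\cdot Z)|\le\tau$.

In both cases (4.9) follows from Lemma A.2. By symmetry it also holds with $A$ in place of $A^{\mathsf T}$.

Take $\eta=\frac12$, so that $T=n/(4Mw)$ has exact order $N^{1-3\delta}$. Put $L=c_1T^{d/(M+d)}$ with $0<c_1\le1$, so that $L\le T^{1/2}$. By (4.9), the probability that $A$ is not $(L,T)$-free is at most

$$CL^M\{(L/T)^d+\tau\}\le Cc_1^{M+d}+o(1),$$

uniformly for $|\theta|\ge N^{-\delta}$. For small $c_1$ and large $N$ this is less than $\frac12$. Lemma 4.2 yields $B_n(\theta)\le CT^{-dM/(M+d)}$. Since $(1-3\delta)(1-\delta)\ge1-4\delta$, (4.7) follows. □

PROOF OF THEOREM 1.3. By (1.8) we can choose $\delta$ with

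$$\frac{2d+4}{k}<\delta<\frac{\varepsilon}{2d+2}\le\frac18.$$

Put $n=\lfloor N/3\rfloor$ and $\Theta=\{\theta:B_n(\theta)\ge N^{-d-2}\}$. By (4.3), the complement of $\Theta$ contributes $O(N^{-1-d/2}\log N)$ to the integral in (2.3).

Suppose that $\theta,\theta'\in\Theta$ and $N^{-1+\delta}\le|\theta-\theta'|\le N^{-\delta}$. Then (4.4) and (4.6) give $N^{-2d-4}\le CN^{-k\delta}$, which is false for large $N$. This has two consequences. Since $0\in\Theta$, the set $\Theta$ does not meet $[N^{-1+\delta},N^{-\delta}]$. Also, its intersection with each interval $[jN^{-\delta},(j+1)N^{-\delta}]$, $j\ge1$, has diameter at most $N^{-1+\delta}$.

On these intervals $|\phi_N|\le CN^{-d/2+2d\delta}$, by (4.3) and (4.7). The contribution of $\Theta$ is therefore at most

$$CN^{-d/2+2d\delta}\sum_{1\le j\le N^{d+\delta}}\frac{N^{-1+\delta}}{jN^{-\delta}}=O\big(N^{-1-d/2+(2d+2)\delta}\log N\big).$$

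As $(2d+2)\delta<\varepsilon$, Lemma 2.3 gives (1.9). □

## 5. The smoothness assumption.

Theorem 1.1(iii) shows that $(C_d)$ cannot be replaced in Theorem 1.3, for $d\ge2$, by Cramér's condition on the joint distributions of the summands. It is nevertheless often easy to verify, because it suffices to inspect the kernel on one small product set.

**LEMMA 5.1.** *Let $\mathcal X=\mathbb R^p$, and suppose that $P$ has an absolutely continuous component whose density is positive on two open balls $B$ and $B'$. Suppose that $h$ is continuously differentiable on $B\times B'$, and that the functions $h(\cdot,y)$, $y\in B'$, span an infinite-dimensional space on $B$. Then $(C_d)$ holds for every $d$.*

PROOF. Choose $y\in(B')^{d+1}$ so that 1 and the components of $H_y$ are linearly independent on $B$. By continuity this persists in a neighborhood of $y$, which has positive measure. The rest of the argument is familiar from the theory of functions of means [cf. Bhattacharya and Ghosh (1978)].

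For such $y$, the partial derivatives of $H_y$ at the points of $B$ span $\mathbb R^d$. Hence the map $(x_1,\dots,x_d)\mapsto\sum H_y(x_i)$ has a derivative of rank $d$ on a nonempty open subset of $B^d$. The $d$th convolution power of the law of $H_y(X)$ thus has an absolutely continuous component. Cramér's condition follows. □

For instance, the lemma applies to the centered version of the discontinuous kernel $\exp\{-|x-y|^2\}1_{\{|x-y|\le1\}}$ whenever $P$ has a density that is positive on some ball. If $g(X)$ satisfies Cramér's condition as well, Corollary 1.1 provides expansions of all orders.

## 6. An example.

Let $X$ be uniform on the unit sphere in $\mathbb R^3$, and put

$$h(x,y)=1_{\{x_1+y_1\ge0\}}-\tfrac12+x\cdot y.\tag{6.1}$$

This is the centered kernel of Wilcoxon's one-sample statistic for the first coordinate, plus the kernel of Rayleigh's statistic for uniformity.

The first coordinate of $X$ is uniform on $[-1,1]$. Hence $g(x)=x_1/2$, and $g(X)$ satisfies Cramér's condition. The operator taking $f$ to $x\mapsto\int_{-x}^1f$ is injective on $L_2[-1,1]$, and $\psi$ differs from the indicator in (6.1) by a kernel of finite rank. So $\psi$ has infinitely many nonzero eigenvalues. Exactly as in the proof of Theorem 1.2, every $U_N$ has a density and $(C_3)$ holds. Finally, $U_N-\frac12|\sum_{i\le N}X_i|^2$ is constant modulo 1.

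Lemma 3.1 and Theorem 1.3 now show that, for every $s\ge4$, every $\varepsilon>0$ and all sufficiently large $N$,

$$cN^{-5/2}\le R_{N,s}\le N^{-5/2+\varepsilon}.\tag{6.2}$$

For this statistic the expansion with four terms is valid, and every longer one fails.

## APPENDIX

We prove the two inequalities used in Section 4. The first relies on the shrinking lemma of Davenport (2005, Lemma 12.6), which reads as follows. Let $\Gamma$ be a real symmetric $m\times m$ matrix and let $a>1$. Let $\mathcal N(z)$ count the pairs $(x,x')\in\mathbb Z^m\times\mathbb Z^m$ with $|x|_\infty<az$ and $|\Gamma x-x'|_\infty<z/a$. Then

$$\mathcal N(1)\le Cz^{-m}\mathcal N(z),\qquad0<z\le1,\tag{A.1}$$

where $C$ depends only on $m$.

**LEMMA A.1.** *Let $T>1$ and $0<L\le T^{1/2}$. Let $u,v$ be random vectors in $\mathbb Z^M$ whose $2M$ coordinates are independent, each distributed as the difference of two independent Poisson variables with mean $T/2$. If $A$ is $(L,T)$-free, then $0\le Ee(u\cdot Av)\le CL^{-M}$, where $C$ depends only on $M$.*

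PROOF. We have $E\exp\{\zeta v_1\}=\exp\{T(\cosh\zeta-1)\}$ for complex $\zeta$. Fourier inversion along $\operatorname{Re}\zeta=\pm T^{-1/2}$, together with $1-\cos2\pi x\ge8\|x\|^2$, gives

$$P(v_1=j)\le CT^{-1/2}\exp\{-|j|T^{-1/2}\}.$$

Put $b=Ee(u\cdot Av)$. Integrating over $u$ first, we obtain

$$0\le b\le E\exp\{-8T\|Av\|^2\}\le CT^{-M/2}\sum_{x,x'\in\mathbb Z^M}\exp\{-T^{-1/2}|x|_\infty-8T|Ax-x'|_\infty^2\}.\tag{A.2}$$

The points $(T^{-1/2}x,\,T^{1/2}(Ax-x'))$ form a lattice in $\mathbb R^{2M}$. Let $\mathcal N_A(z)$ be the number of its points of maximum norm less than $z$. Taking differences shows that each half-open unit cube contains at most $\mathcal N_A(1)$ lattice points. Summing (A.2) over such cubes gives $b\le CT^{-M/2}\mathcal N_A(1)$. Interchanging $u$ and $v$ gives the same bound with $A^{\mathsf T}$.

Now apply (A.1) with

$$\Gamma=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix},\qquad a=T^{1/2},\qquad z=LT^{-1/2}.$$

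Here $\mathcal N=\mathcal N_A\mathcal N_{A^{\mathsf T}}$, and $\mathcal N(z)=1$ by (4.5) and $L/T<1$. Therefore

$$b^2\le CT^{-M}\mathcal N(1)\le CT^{-M}z^{-2M}=CL^{-2M}.\qquad\square$$

**LEMMA A.2.** *Let $Z$ be a random vector in $\mathbb R^d$ with $|Ee(\ell\cdot Z)|\le\tau$ for all nonzero $\ell\in\mathbb Z^d$. Then $P(\|Z\|<\rho)\le C(\rho^d+\tau)$ for every $\rho>0$, where $C$ depends only on $d$.*

PROOF. We may assume $\rho\le\frac18$. Put $m=\lfloor1/(8\rho)\rfloor$ and

$$F(x)=\prod_{j=1}^d\Big|\frac1m\sum_{l=0}^{m-1}e(lx_j)\Big|^2.$$

Then $F\ge0$, and $F(x)\ge2^{-d}$ when $\|x\|<\rho$. The Fourier coefficients of $F$ are nonnegative and add up to 1, and its constant term is $m^{-d}$. Hence $P(\|Z\|<\rho)\le2^dEF(Z)\le2^d(m^{-d}+\tau)$. □
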